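# Does a Universal Kernel Remove the Need for Importance Weighting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, kernel ridge regression (KRR) estimates a projection of the regression function, and the importance weighting (IW) correction selects the projection for the test distribution. For a universal kernel all these projections coincide, which suggests that the correction can be dropped. We show that it cannot. Consider the Gaussian kernel, Gaussian training inputs on the line, and noiseless labels $y=\operatorname{sgn}(x)$. An arbitrarily small shift of the mean keeps the test error of unweighted KRR bounded away from zero for every choice of the regularization parameter, whereas IW-corrected KRR is consistent. With polynomially decaying regularization, the same shift makes unweighted KRR inconsistent for every regression function that is not real-analytic. We then determine which shifts can be ignored in this model. For IW functions with tails $\exp(-cs^{1/q})$, consistency is guaranteed exactly when $q<1/2$ in dimension one, and only for bounded weights in higher dimensions. Randomizing the regularization exponent extends the range to exactly $q\le1$ in every dimension.

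**Keywords:** covariate shift, importance weighting, universal kernels, kernel ridge regression, Hermite expansions

## 1. Introduction

A predictor is often used on inputs whose distribution $Q$ differs from the distribution $P$ of its training inputs. If the conditional distribution of the output is unchanged, this situation is called *covariate shift*. The standard remedy multiplies each training loss by the *importance weighting (IW) function* $w=dQ/dP$. Since the weights are hard to estimate and increase the variance, one would like to know when they can be omitted.

### 1.1 Importance Weighting and Universal Kernels

Shimodaira (2000) showed that a parametric model needs the IW correction when it is misspecified. Gogolashvili et al. (2023) extended this conclusion to kernel ridge regression (KRR). In their analysis, weighted KRR converges to a projection of the regression function $f_\rho$ onto the reproducing kernel Hilbert space (RKHS), and the projection depends on the weights. If the RKHS is *universal*, that is, dense in $L^2$, every projection equals $f_\rho$. They conclude that uniform weights may then suffice. Their theorems, however, require the projection to lie in the RKHS, which for a universal kernel means that $f_\rho$ itself does.

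Other guarantees for unweighted KRR have similar restrictions. Ma et al. (2023) prove optimal rates for bounded $w$, and consistency for square-integrable $w$, when $f_\rho$ is in the RKHS. Fan et al. (2025) obtain optimal rates for unweighted spectral algorithms with bounded $w$, again for $f_\rho$ in the RKHS. Liu and Guo (2025) allow both an unbounded $w$ and a regression function outside the RKHS, but their algorithms are weighted. To our knowledge, it has not been asked whether the weights are necessary in this case.

The nearest results come from the theory of orthogonal expansions. Hermite polynomial series can diverge in $L^r$ of the Gaussian measure for $r\ne2$ (Pollard, 1948). Askey and Wainger (1965) and Muckenhoupt (1970) determined the exponents and power weights for which Hermite function series converge. In higher dimensions, Fefferman (1971) used Besicovitch sets to show that spherical Fourier sums are unbounded on $L^r$ for $r\neq2$, and Kenig et al. (1982) transferred this to eigenfunction expansions. These works concern deterministic partial sums, and we use several of their ideas.

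### 1.2 Contributions

We ask whether universality makes the IW correction unnecessary. We answer the question for a Gaussian kernel with Gaussian training inputs, the setting of the simulations of Gogolashvili et al. (2023).

Our main result is that the correction is needed. Under any nonzero mean shift, unweighted KRR fails to learn a noiseless threshold function, even if an oracle chooses the regularization parameter $\lambda$ from all of $(0,\infty)$ (Theorem 2). For $\lambda\propto n^{-\beta}$, the failure extends to every regression function that is not real-analytic, and to all partial corrections $w^\alpha$ with $\alpha\ne1$ (Theorem 3).

We then consider IW functions with tails $\exp(-cs^{1/q})$, where $q=0$ means that $w$ is bounded. The table gives the exact range of $q$ for which consistency holds for all such shifts and all bounded outputs. Here $0<\beta<1$.

| Predictor | $d=1$ | $d\ge2$ | Result |
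|---|---|---|---|
| IW-corrected, $\lambda\propto n^{-\beta}$ | all $q$ | all $q$ | Proposition 1 |
| Unweighted, $\lambda\propto n^{-\beta}$ | $q<1/2$ | $q=0$ | Theorem 4 |
| Unweighted, best $\lambda\ge n^{-\beta}$ | $q\le1$ | $q\le1$ | Theorem 5 |

Section 2 describes the setting. Section 3 presents the inconsistency results, Section 4 the thresholds, and Section 5 concludes. All proofs are in the appendices.

### 1.3 Basic Notation

We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and $\|\cdot\|_r$ for the $L^r$ norm with respect to Lebesgue measure. The average over the training sample is $P_n$. Positive constants $c,C$ may change between lines, and $\asymp$ denotes equality up to such constants.

## 2. Weighted Kernel Ridge Regression under Covariate Shift

### 2.1 Predictors

The training data $\mathbf z=(x_i,y_i)_{i=1}^n$ are i.i.d., with $x_i\sim P$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Let $\mathcal H$ be the RKHS of a kernel $K$. For a weighting function $v=d\rho'/dP$, where $\rho'$ is a probability distribution, define

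$$
f^v_{\mathbf z,\lambda}=\operatorname*{argmin}_{f\in\mathcal H}\ P_n[v(f-y)^2]+\lambda\|f\|_{\mathcal H}^2,\qquad
f^v_\lambda=\operatorname*{argmin}_{f\in\mathcal H}\ \|f-f_\rho\|_{\rho'}^2+\lambda\|f\|_{\mathcal H}^2 .
$$

The choice $v=w$ gives IW-KRR. The choice $v=1$ gives unweighted KRR, for which we drop the superscript. A predictor is *consistent* if its $L^2(Q)$ distance to $f_\rho$ tends to zero in probability. A *polynomial schedule* is a sequence $\lambda_n=c\,n^{-\beta}$ with $c>0$ and $0<\beta<1$.

### 2.2 Assumptions

The following assumption holds throughout.

**Assumption 1.** The distribution $P$ is a centered isotropic Gaussian on $\mathbb R^d$, the kernel is $K(x,x')=\exp(-\gamma|x-x'|^2)$ with a fixed $\gamma>0$, and $|y|\le1$.

This RKHS is dense in $L^2(Q)$ for every $Q$ (Steinwart and Christmann, 2008, Theorem 4.63). Thus no weighting function can lead to a wrong projection.

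**Tails of the IW function.** For $q>0$, we write $w\in\mathcal W_q$ if $\mathbb E_P\exp(cw^{1/q})<\infty$ for some $c>0$. We write $w\in\mathcal W_0$ if $w$ is bounded. Up to constants, this is the tail condition of Gogolashvili et al. (2023, Proposition 12). Their moment condition (their Assumption 3), with any positive exponent, says that $\|w\|_{L^r(Q)}=O(r)$. It is therefore equivalent to $w\in\mathcal W_1$.

### 2.3 Consistency of IW-KRR

We first record the benchmark, which follows from standard arguments.

**Proposition 1.** *If all moments of $w$ under $P$ are finite, then IW-KRR with any polynomial schedule is consistent for every $f_\rho$.*

This covers every class $\mathcal W_q$. It also covers every translate $Q$ of $P$, for which $w$ is log-normal.

## 3. Inconsistency without the IW Correction

We begin with the intuition. The eigenvalues of the kernel decay geometrically, so the ridge penalty acts almost as a sharp truncation of a Hermite expansion at a degree $t\asymp\log(1/\lambda)$. The truncation carries part of the error out to $|x|\asymp\sqrt t$, even when $f_\rho$ is irregular only at the origin. For a threshold function, this part is polynomially small in $t$ under $P$. A mean shift multiplies it by $e^{c\sqrt t}$.

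### 3.1 Arbitrary Regularization

**Theorem 2.** *Let $d=1$ and $y=\operatorname{sgn}(x)$. Let $Q$ be any Gaussian distribution for which $w$ is unbounded, such as a nonzero translate of $P$. Then there is $c_0>0$ such that*

$$
\Pr\Big(\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_Q\ge c_0\Big)\to1 .
$$

*Moreover, for every $B>0$ there is $\lambda_B>0$ such that*

$$
\Pr\Big(\inf_{0<\lambda\le\lambda_B}\|f_{\mathbf z,\lambda}-f_\rho\|_Q\ge B\Big)\to1 .
$$

The proof is in Appendix B. We note the following.

- The theorem covers every way of choosing $\lambda$. This includes validation on labeled test data, the Gaussian process choice $\lambda\propto1/n$, and exponentially small values such as those of Dommel and Lakshmanan (2025). Whenever $\lambda\to0$, the test error tends to infinity.
- Unweighted KRR is consistent for bounded $w$ (Theorem 4). Hence, for Gaussian $Q$ on the line, it can be tuned to be consistent for all $f_\rho$ if and only if $Q=P$ or $Q$ has smaller variance than $P$.
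- For very small $\lambda$, the predictor need not be close to its data-free limit, so the intuition above does not give a proof. We work directly with the empirical optimality condition.

### 3.2 General Regression Functions and Weighting Functions

The next result shows that the discontinuity is not the cause of the failure.

**Theorem 3.** *Let $d=1$, and let $\lambda_n$ be a polynomial schedule. Suppose that $f_\rho$ is not almost everywhere equal to a real-analytic function on $\mathbb R$.*

*(a) Let $Q$ be a nonzero translate of $P$, and let $v\propto w^\alpha$ with $\alpha\ne1$. Then $\|f^v_{\mathbf z,\lambda_n}-f_\rho\|_Q$ is not bounded in probability.*

*(b) Let $Q$ be $P$ conditioned on a bounded interval $I$. Then $\|f_{\mathbf z,\lambda_n}-f_\rho\|_Q$ is not $O_{\Pr}(n^{-\epsilon})$ for any $\epsilon>0$. If $\sup_I|f_\rho|<1$, this remains true after the predictions are truncated to $[-1,1]$.*

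The proof is in Appendix C.

- Part (a) includes uniform weights and the flattened weights of Shimodaira (2000). It applies to the infinitely smooth functions $\exp(-1/x^{2k})$ simulated by Gogolashvili et al. (2023). Their test variance is smaller than their training variance, so their $w$ is bounded and divergence does not arise.
- Truncating the predictions restores consistency, because a bounded error that vanishes under $P$ also vanishes under $Q\ll P$. Part (b) shows that truncation does not replace the IW correction. Suppose that $f_\rho$ agrees on $I$ with a function in $\mathcal H$. Then IW-KRR attains the rate $n^{-1/2+\epsilon}$ with a polynomial schedule (Gogolashvili et al., 2023, Theorem 4). A single singularity outside the test support denies unweighted KRR every polynomial rate with such schedules. This parallels the contamination principle for best polynomial approximation (Saff, 1988).

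## 4. Consistency Thresholds for Unweighted KRR

### 4.1 Polynomial Schedules

**Theorem 4.** *Fix a polynomial schedule. Unweighted KRR is consistent for all $w\in\mathcal W_q$ and all $f_\rho$ if and only if*

$$
q<1/2\quad(d=1),\qquad\qquad q=0\quad(d\ge2).
$$

*In every other case there are $w\in\mathcal W_q$ and a continuous, compactly supported $f_\rho$ for which the test error tends to infinity in probability along a subsequence. If $d\ge2$, then for any nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, such a $w$ can be chosen with $\mathbb E_P\Phi(w)<\infty$.*

The proof is in Appendix D.

- For $d=1$, the counterexample is $w\propto1+|x|$. The critical exponent $1/2$ for power weights and Hermite partial sums goes back to Muckenhoupt (1970).
- For $d\ge2$, no integrability condition short of boundedness suffices. The counterexample $w$ is constant outside a bounded set of small measure. Oscillations of $f_\rho$ send errors along lines, and a Besicovitch set collects the errors from many directions.

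### 4.2 Tuned and Randomized Regularization

The counterexamples of Theorem 4 are built for a given schedule, so one may try to avoid them by choosing $\lambda$ differently.

**Theorem 5.** *Let $d\ge1$ and $0<\beta<1$.*

*(a) Let $w\in\mathcal W_1$, and let $U$ be uniform on $[0,\beta]$ and independent of the data. Then unweighted KRR with $\lambda=n^{-U}$ is consistent for every $f_\rho$.*

*(b) Let $q>1$ and $w(x)\propto1+|x_1|^{2q}$, where $x_1$ is the first coordinate, so that $w\in\mathcal W_q$. Then there are $f_\rho$ and $c_0>0$ such that*

$$
\Pr\Big(\inf_{\lambda\ge n^{-\beta}}\|f_{\mathbf z,\lambda}-f_\rho\|_Q\ge c_0\Big)\to1 .
$$

The proof is in Appendix E. The rule in (a) uses no information about $Q$. The theorem also gives the moment condition of Gogolashvili et al. (2023) a new meaning. It was introduced to control the variance of IW-KRR, and it turns out to define the largest class $\mathcal W_q$ on which such tuning can replace the weights.

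## 5. Conclusion

A mismatch between projections is one reason to use the IW correction. We have found a second reason, which persists when all projections coincide. The weights also determine where the approximation error is placed, and unweighted KRR can place it where the test distribution magnifies it.

Our results are asymptotic and concern a fixed bandwidth. We have not determined whether Theorem 5(b) holds for all $\lambda>0$, as Theorem 2 does. The corresponding thresholds for Matérn kernels, shrinking bandwidths and other training distributions are not addressed here.

## Appendix A. Preliminaries to the Proofs

### A.1 Hermite Representation

Let $\mathsf N=(-\Delta+|x|^2-d)/2$. Let $\Pi_k$ be the projection onto its eigenspace with eigenvalue $k$, and let $S_N=\sum_{k\le N}\Pi_k$. By Mehler's formula (Thangavelu, 1993, Chapter 1), for complex $|z|<1$ the operator $z^{\mathsf N}$ has kernel

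$$
(\pi(1-z^2))^{-d/2}\exp\Big(-\frac{1-z}{4(1+z)}|x+x'|^2-\frac{1+z}{4(1-z)}|x-x'|^2\Big).\tag{1}
$$

After a dilation we may assume that, for some $b\in(0,1)$, the density of $P$ and the kernel parameter are

$$
p(x)=(a/\pi)^{d/2}e^{-a|x|^2},\qquad a=\frac{1-b}{1+b},\qquad \gamma=\frac b{1-b^2}.
$$

Indeed, the dilation-invariant ratio $\gamma/a=b/(1-b)^2$ takes all positive values. By (1), $\sqrt{p(x)}K(x,x')\sqrt{p(x')}$ is the kernel of $(1-b)^db^{\mathsf N}$. Hence

$$
\|h\|_{\mathcal H}^2=\sum_k\mu_k^{-1}\|\Pi_k(\sqrt p\,h)\|_2^2,\qquad \mu_k=(1-b)^db^k.\tag{2}
$$

Put $g=\sqrt p f_\rho$, $\sigma(s)=1/(1+b^s)$, $R_t=\sigma(\mathsf N-t)$ and $[u]_w^2=\int|u|^2w\,dx$. For $\lambda=(1-b)^db^t$ we have $\lambda/(\mu_k+\lambda)=\sigma(k-t)$, and therefore

$$
\|f_\lambda-f_\rho\|_Q=[R_tg]_w .\tag{3}
$$

The operators $R_t$ are contractions on $L^2$ and tend strongly to zero as $t\to\infty$. We will also use

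$$
|\sigma(\kappa's)-\sigma(\kappa s)|\le b^{\kappa|s|}\qquad(\kappa'\ge\kappa>0).\tag{4}
$$

The operators $A_j=(x_j+\partial_j)/\sqrt2$ satisfy $A_jR_t=R_{t-1}A_j$, $A_j^*R_t=R_{t+1}A_j^*$ and $\sum_jA_j^*A_j=\mathsf N$. Since $x_j=(A_j+A_j^*)/\sqrt2$, comparing Hermite coefficients gives

$$
x_jR_tg=R_{t+1}(x_jg)+V_{j,t},\qquad V_{j,t}=\frac1{\sqrt2}\sum_{k\ge0}\theta(k-t)A_j\Pi_{k+1}g,\tag{5}
$$

where $\theta(s)=\sigma(s+1)-\sigma(s-1)\asymp b^{|s|}$.

For $d=1$, let $\psi_k$ be the normalized Hermite functions and $c_k=\int g\psi_k$. Then $A_1\psi_{k+1}=\sqrt{k+1}\,\psi_k$, so

$$
V_t:=V_{1,t}=\sum_k\theta(k-t)\sqrt{(k+1)/2}\;c_{k+1}\psi_k.\tag{6}
$$

We use the following classical estimates (Szegő, 1975, Section 8.22; Thangavelu, 1993, Section 1.5):

$$
|\psi_k|\le1,\qquad|\psi_k(x)|\le C(1+k)^{-1/4}\quad\text{for }|x|\le\sqrt k,\tag{7}
$$

$$
\psi_k(x)=\kappa_k\big[\cos(\sqrt{2k+1}\,x-k\pi/2)+O(k^{-1/2})\big],\qquad\kappa_k\asymp k^{-1/4}.\tag{8}
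$$

Estimate (8) is uniform on compact sets. By (7), $|\psi_k(x)|\le C(1+k)^{-1/4}(1+|x|)^{1/2}$ for all $x$. In particular $|c_k|\le C(1+k)^{-1/4}$.

**Lemma 6.** *Let $d=1$, $t\ge1$, and let $\tilde P$ be a translate of $P$. If $\|f\|_{\tilde P}\le B$ and $\|f\|_{\mathcal H}^2\le b^{-t}$, then $|f(x)|+|f'(x)|\le Ct^{3/4}e^{x^2}$, where $C$ depends only on $b$, $B$ and $\tilde P$.*

*Proof.* Let $\tilde p=p(\cdot-x_*)$ be the density of $\tilde P$, and expand $\sqrt{\tilde p}f=\sum\tilde c_k\psi_k(\cdot-x_*)$. Then $\sum\tilde c_k^2\le B^2$. By (2) and translation invariance, also $\tilde c_k^2\le b^{k-t}$. The identity

$$
\psi_k'=\sqrt{k/2}\,\psi_{k-1}-\sqrt{(k+1)/2}\,\psi_{k+1}\tag{9}
$$

gives $|\psi_k|+|\psi_k'|\le C(1+k)^{1/4}(1+|x|)^{1/2}$. Use Cauchy–Schwarz for $k\le2t$ and the geometric decay for $k>2t$. This bounds $\sqrt{\tilde p}f$ and its derivative by $Ct^{3/4}(1+|x|)^{1/2}$. The assertion follows on dividing by $\sqrt{\tilde p}$, since $a<1$. ∎

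### A.2 The Sampling Error

**Lemma 7.** *Suppose that $v=d\rho'/dP$ has all moments under $P$, that $Q\ll\rho'$, and that $dQ/d\rho'$ has all moments under $\rho'$. For every polynomial schedule there is $\epsilon>0$ such that*

$$
\sup_{\lambda\ge\lambda_n}\|f^v_{\mathbf z,\lambda}-f^v_\lambda\|_Q=O_{\Pr}(n^{-\epsilon}).
$$

*Proof.* Let $D=(n\lambda_n)^{1/4}$. Both $\eta=\mathbb E_P[v^2\mathbf 1_{v>D}]$ and $Q(dQ/d\rho'>D)$ decay faster than every power of $n$. Write $K_x=K(\cdot,x)$, and put

$$
T=\mathbb E_P[vK_x\otimes K_x],\qquad T_n=P_n[vK_x\otimes K_x],\qquad\Lambda=(T+\lambda_n)^{-1/2}.
$$

Split $T=T'+T''$ according to whether $v\le D$. Then $T'$ is at most $D$ times the covariance operator of $P$, whose eigenvalues $\mu_k$ have multiplicity $O(k^{d-1})$. Also $\operatorname{Tr}T''\le\eta$. Hence

$$
\mathcal N:=\operatorname{Tr}T\Lambda^2\le\operatorname{Tr}T'(T'+\lambda_n)^{-1}+\eta/\lambda_n=O(\log^dn).
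$$

Since $\|\Lambda K_x\|_{\mathcal H}^2\le1/\lambda_n$,

$$
\mathbb E\|\Lambda(T_n-T)\Lambda\|_{\rm HS}^2\le n^{-1}\mathbb E[v^2\|\Lambda K_x\|_{\mathcal H}^4]\le D^{-4}(D\mathcal N+\eta/\lambda_n)\to0 .
$$

So, with probability tending to one, $T_n+\lambda\ge\frac12(T+\lambda_n)$ for all $\lambda\ge\lambda_n$.

The difference $h=f^v_{\mathbf z,\lambda}-f^v_\lambda$ solves $(T_n+\lambda)h=(P_n-\mathbb E)[v(y-f_\lambda^v)K_x]$. Taking the inner product with $h$ gives

$$
\|h\|_{\rho'}^2+\lambda_n\|h\|_{\mathcal H}^2\le4Z(y-f^v_\lambda)^2,\qquad Z(\varphi):=\|\Lambda(P_n-\mathbb E)[v\varphi K_x]\|_{\mathcal H}.
$$

Here $\mathbb EZ(\varphi)^2\le D^{-4}(D\,\mathbb E[v\varphi^2]+\eta\|\varphi\|_\infty^2)$.

Let $(s_i,e_i)$ be the eigenpairs of $T$ with $s_i>0$ and $\|e_i\|_{\rho'}=1$. Then $\sum s_i=1$ and $\|e_i\|_\infty^2\le1/s_i$. Expanding $f^v_\lambda$ in the $e_i$ and using Cauchy–Schwarz, we get

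$$
\sup_{\lambda\ge\lambda_n}Z(f^v_\lambda)^2\le\sum_i\Big(\frac{s_i}{s_i+\lambda_n}\Big)^2Z(e_i)^2 .
$$

The right side has expectation at most $D^{-4}(D\mathcal N+\eta/\lambda_n^2)$. Therefore $\|h\|_{\rho'}^2+\lambda_n\|h\|_{\mathcal H}^2=O_{\Pr}(D^{-3}\log^dn)$, uniformly in $\lambda\ge\lambda_n$. The assertion follows from $\|h\|_Q^2\le D\|h\|_{\rho'}^2+Q(dQ/d\rho'>D)\|h\|_{\mathcal H}^2$. ∎

*Proof of Proposition 1.* Apply Lemma 7 with $\rho'=Q$. By universality, $f^w_\lambda\to f_\rho$ in $L^2(Q)$ as $\lambda\to0$. ∎

## Appendix B. Proof of Theorem 2

Since $w$ is unbounded, $Q$ is a nonzero translate of $P$ or has larger variance. After a reflection, $w(x)\ge ce^{2\nu x}$ for some $\nu>0$. The density $\tilde p\propto pe^{2\nu x}$ is the translate of $p$ by $x_*=\nu/a$.

### B.1 A Bound on the RKHS Norm

**Proposition 8.** *For every $B>0$ there is $C_B$ such that, with probability tending to one, every $\lambda>0$ with $\|f_{\mathbf z,\lambda}\|_Q\le B$ satisfies $\|f_{\mathbf z,\lambda}\|_{\mathcal H}\le C_B$.*

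*Proof.* Put $\ell=\log n$. With probability tending to one, the following hold:

1. All sample points lie in $[-\ell,\ell]$, and their mutual distances are at least $n^{-3}$.
2. Every subinterval of $[-1,1]$ of length $n^{-9/10}$ contains a sample point.
3. For every function $\varphi$ of total variation $\operatorname{TV}(\varphi)$, we have $|P_n\varphi-\mathbb E_P\varphi|\le n^{-1/3}\operatorname{TV}(\varphi)$.
4. $P_n[1/((1+x^2)p)]\le4$.

Properties 1 and 2 follow from union bounds. Property 3 follows from the Dvoretzky–Kiefer–Wolfowitz and Koksma inequalities. Property 4 follows from the law of large numbers, since the expectation is $\pi$.

Fix such a sample with $n$ large, and fix $f=f_{\mathbf z,\lambda}$ with $\|f\|_Q\le B$. Define $t$ by $\|f\|_{\mathcal H}^2=b^{-t}$. We derive a contradiction if $t$ exceeds a sufficiently large constant. All constants below are independent of $n$, $\lambda$ and the sample.

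Comparison with the zero function gives $P_n(f-y)^2+\lambda\|f\|_{\mathcal H}^2\le1$. The optimality condition $P_n[(f-y)h]=-\lambda\langle f,h\rangle_{\mathcal H}$ then yields

$$
|P_n[(f-y)h]|\le b^{t/2}\|h\|_{\mathcal H}\qquad(h\in\mathcal H),\tag{10}
$$

also for complex $h$. With $u=\sqrt pf$, the bound $\|f\|_Q\le B$ and Lemma 6 give

$$
\|e^{\nu x}u\|_2\le C,\qquad|f(x)|+|f'(x)|\le Ct^{3/4}e^{x^2}.\tag{11}
$$

The functions $\sqrt{(2\gamma)^k/k!}\,x^ke^{-\gamma x^2}$ form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4). By Parseval's identity on the unit circle, a polynomial $r$ of degree at most $D$ satisfies

$$
\|e^{-\gamma x^2}r\|_{\mathcal H}\le(CD)^{D/2}\max_{|z|=1}|r(z)|.\tag{12}
$$

**Step 1: $t\le Cn\log n$.** Let $r$ be the Lagrange polynomial with $r(x_i)=y_ie^{\gamma x_i^2}$. By property 1, $|r|\le ne^{\gamma\ell^2}((1+\ell)n^3)^n$ on the unit circle. The function $e^{-\gamma x^2}r$ has zero training error, so its RKHS norm is at least that of $f$. Now apply (12).

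**Step 2: $t\le\ell^{20}$.** Suppose otherwise, and put $\delta=t^{-4/5}$ and $D=\lceil t^{19/20}\rceil$. By (11), $f$ varies by $O(t^{-1/20})$ on $[-2\delta,2\delta]$. Assume $f(0)\le0$; the other case is symmetric. Then $\operatorname{sgn}-f\ge1/2$ on $(0,2\delta)$. With the Chebyshev polynomial $T_D$, define

$$
r(x)=T_D\Big(1+\frac{\delta^2-(x-\delta)^2}{\ell^2}\Big),\qquad h=e^{-\gamma x^2}r .
$$

We have $|r|\le1$ on $[-\ell,\ell]\setminus(0,2\delta)$ and $r\ge1$ on $(0,2\delta)$. On $[\delta/2,3\delta/2]$, the inequality $T_D(1+s)\ge\frac12(1+\sqrt{2s})^D$ gives

$$
r\ge\tfrac12e^{cD\delta/\ell}\ge\tfrac12e^{c\ell^2}.
$$

This interval contains a sample point, by Step 1 and property 2. Since $P_n|y-f|\le1$, it follows that

$$
P_n[(y-f)h]\ge cn^{-1}e^{c\ell^2}-1>1 .
$$

On the other hand, $|r|\le5^D$ on the unit circle and $D\log D=o(t)$. Thus (10) and (12) bound the left side by $1$, a contradiction.

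**Step 3: wave packets.** Call a quantity *negligible* if it is $O(t^{-m})$ for every $m$. Put

$$
W=t^{1/200},\quad J=[-W^3,W^3],\quad\omega=\sqrt{2t+1},\quad G(x)=e^{-x^2/(2W^2)},\quad\phi_\xi=Ge^{-i\xi x}.
$$

By Step 2, $n\ge\exp(t^{1/20})$, while $W^6=t^{3/100}$. Property 3 therefore shows that

$$
P_n\varphi-\mathbb E_P\varphi\ \text{ is negligible whenever }\ \operatorname{TV}(\varphi)\le t^Ce^{CW^6}.\tag{13}
$$

By (11), this applies to $f^2\mathbf 1_J$. Since $P_nf^2\le4$, we obtain $\int_Ju^2\le C$.

Let $|\xi-\omega|\le2$ and $x_0\in\{0,x_*\}$. The operator $H=-\partial^2+(x-x_0)^2$ has eigenfunctions $\psi_k(\cdot-x_0)$ with eigenvalues $2k+1$. Moreover,

$$
e^{i\xi x}(H-\xi^2)e^{-i\xi x}=H+2i\xi\partial .
$$

In the variable $s=x/W$, the right side is $\xi/W$ times a combination of $\partial_s^2,\partial_s,s^2,s,1$ with bounded coefficients, because $W^3\le\xi$. Hence $\|(H-\xi^2)^m\phi_\xi\|_2\le C_m(\xi/W)^m\sqrt W$ for every $m$. Each coefficient of $\phi_\xi$ is at most this bound divided by $|2k+1-\xi^2|^m$. Consequently,

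$$
\sum_{k:\,|2k+1-\xi^2|\ge\omega/2}\sqrt{1+k}\;\big|\langle\phi_\xi,\psi_k(\cdot-x_0)\rangle\big|\quad\text{is negligible.}\tag{14}
$$

If $\xi\ge\omega+1$, this sum includes all $k<t+\sqrt t$. If $\xi\le\omega-1$, it includes all $k>t-\sqrt t$.

**Step 4: two entire functions.** Define

$$
F(\zeta)=\int uGe^{-i\zeta x}dx,\qquad F_\rho(\zeta)=\int gGe^{-i\zeta x}dx .
$$

Both are $O(\sqrt W)$ on the strip $0\le\operatorname{Im}\zeta\le\nu$. This is immediate for $F_\rho$. For $F$, apply Cauchy–Schwarz, using (11) on $[0,\infty)$ and $\int_Ju^2\le C$ on $[-W^3,0]$. The contribution of $J^c$ is negligible by (11), since $\|e^{\nu|x|}G\mathbf 1_{J^c}\|_2$ is negligible.

*The upper edge.* Let $\xi\in[\omega+1,\omega+2]$. Then $F(\xi+i\nu)$ is a constant multiple of $\int\sqrt{\tilde p}f\,\phi_\xi$. The function $\sqrt{\tilde p}f$ is bounded in $L^2$. By (2), its component along the functions $\psi_k(\cdot-x_*)$ with $k\ge t+\sqrt t$ has norm at most $b^{\sqrt t/2}$. Together with (14), this shows that $F(\xi+i\nu)$ is negligible.

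*The lower edge.* Let $\xi\in[\omega-2,\omega-1]$. Put $N=\lfloor t-\sqrt t\rfloor$ and $h=S_N\phi_\xi/\sqrt p$. By (2), $\|h\|_{\mathcal H}\le C\sqrt Wb^{-N/2}$, so $P_n[(f-y)h]$ is negligible by (10).

The three-term recurrence and (7) give $(1+|x|)|\psi_k|\le C\sqrt{1+k}$. Thus (14) shows that $\sup_{x\notin J}(1+|x|)|S_N\phi_\xi(x)|$ is negligible. By property 4, $P_n[|h|^2\mathbf 1_{J^c}]$ is negligible. By Cauchy–Schwarz, so is $P_n[(f-y)h\mathbf 1_{J^c}]$, and hence so is $P_n[(f-y)h\mathbf 1_J]$.

Lemma 6 applies to $h/\sqrt W$, so we may use (13) for $(f-\operatorname{sgn})h\mathbf 1_J$. It follows that $\int_J(u-g)S_N\phi_\xi$ is negligible. By (14) and $\int_Ju^2\le C$, we may replace $S_N\phi_\xi$ by $\phi_\xi$. Adding the contribution of $J^c$, we conclude that $F(\xi)-F_\rho(\xi)$ is negligible.

**Step 5: analytic continuation.** Let $\zeta_0=\omega+i\nu/2$. Seen from $\zeta_0$, each of the two boundary intervals has a harmonic measure $\varpi>0$ in the strip that does not depend on $t$. By the two-constants theorem, a holomorphic function bounded by $M$ on the strip and by $\varepsilon\le M$ on such an interval is bounded by $\varepsilon^\varpi M^{1-\varpi}$ at $\zeta_0$. Hence $F(\zeta_0)$ and $F(\zeta_0)-F_\rho(\zeta_0)$ are both negligible, and so is $F_\rho(\zeta_0)$.

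However, $\sqrt p\,Ge^{\nu x/2}$ and its first two derivatives are bounded in $L^1$ uniformly in $W\geq1$. Integrating by parts twice on each half-line gives

$$
F_\rho(\zeta_0)=\frac{2\sqrt{p(0)}}{i\omega}+O(\omega^{-2}).
$$

This is a contradiction for large $t$. ∎

### B.2 Completing the Proof

Take $B=2$ in Proposition 8. For each $\lambda$, either $\|f_{\mathbf z,\lambda}-f_\rho\|_Q\ge1$ or $\|f_{\mathbf z,\lambda}\|_{\mathcal H}\le C_2$. Functions in a ball of $\mathcal H$ are uniformly Lipschitz, so their $L^2(Q)$ distance from $\operatorname{sgn}$ is bounded below. This proves the first assertion.

Since $f_\rho\notin\mathcal H$, there is $\lambda_B$ with $\|f_{\lambda_B}\|_{\mathcal H}>C_{B+1}$. By the law of large numbers, $f_{\mathbf z,\lambda_B}\to f_{\lambda_B}$ in $\mathcal H$. The norm $\|f_{\mathbf z,\lambda}\|_{\mathcal H}$ is nonincreasing in $\lambda$. Proposition 8 therefore gives $\|f_{\mathbf z,\lambda}\|_Q>B+1$ for all $\lambda\le\lambda_B$, with probability tending to one. This proves the second assertion. ∎

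## Appendix C. Proof of Theorem 3

We first recover a single Hermite component from the regularization path.

**Lemma 9.** *For all $g\in L^2$, $w\geq0$ and $k\ge0$,*

$$
[\Pi_kg]_w\le C\sum_{j\in\mathbb Z}e^{-c|j|}[R_{k+j+1/2}\,g]_w .
$$

*Proof.* Let $L=\log(1/b)$ and $\chi(s)=\sigma(s+\frac12)-\sigma(s-\frac12)$. This is the convolution of a logistic density with $\mathbf 1_{[-1/2,1/2]}$, so its Fourier transform is $(2\pi/L)\sin(\xi/2)/\sinh(\pi\xi/L)$. For $0<\xi<2\pi$, Poisson summation gives

$$
\sum_j\chi(j)e^{ij\xi}=\frac{2\pi}L\sin\frac\xi2\sum_{m\ge0}(-1)^m\left[\frac1{\sinh\frac{\pi(\xi+2\pi m)}L}+\frac1{\sinh\frac{\pi(2\pi-\xi+2\pi m)}L}\right].
$$

The series alternates with decreasing terms, so it is positive. At $\xi=0$ the left side equals $1$. The reciprocal of the left side is therefore analytic and periodic, and its Fourier coefficients $\alpha_j$ decay exponentially.

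Since $R_{k-1/2}-R_{k+1/2}=\sum_m\chi(m-k)\Pi_m$, we obtain

$$
\Pi_k=\sum_j\alpha_j(R_{k+j-1/2}-R_{k+j+1/2}).
$$

The triangle inequality and Fatou's lemma give the assertion. ∎

We prove both parts of the theorem by contraposition. For $\lambda\in[\lambda_{n+1},\lambda_n]$, the resolvent identity gives

$$
\|f_\lambda-f_{\lambda_n}\|_\infty\le(\lambda_n/\lambda-1)\|f_{\lambda_n}\|_{\mathcal H}\le Cn^{-1+\beta/2}.\tag{15}
$$

For $\lambda\ge\lambda_1$ we have $\|f_\lambda\|_\infty\le\lambda_1^{-1/2}$.

**Part (a).** Here $\rho'$ is a translate of $P$, and $dQ/d\rho'\propto e^{2\nu x}$ with $\nu\ne0$. Suppose the error is bounded in probability. By Lemma 7, $\|f^v_{\lambda_n}-f_\rho\|_Q$ is bounded. This quantity involves only $\rho'$ and $Q$, so after a translation we may take $\rho'=P$ and $w\propto e^{2\nu x}$.

By (3) and (15), $[R_tg]_w$ is bounded for $t\in\mathbb R$. Lemma 9 gives $|c_k|[\psi_k]_w\le C$. The function $\psi_k^2$ is even, $\int x^2\psi_k^2=k+\frac12$, and $s\mapsto\cosh\sqrt s$ is convex. By Jensen's inequality,

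$$
[\psi_k]_w^2=c\int\cosh(2\nu x)\psi_k^2\,dx\ge c\cosh\big(2\nu\sqrt{k+1/2}\big).
$$

Thus $|c_k|\le Ce^{-c\sqrt k}$. As in Hille (1940), this forces analyticity. Indeed, (9) gives $\|\psi_k^{(m)}\|_\infty\le(2(k+m))^{m/2}$, so $\sum_k|c_k|\|\psi_k^{(m)}\|_\infty\le C^{m+1}m!$. Hence $g$ and $f_\rho=g/\sqrt p$ are real-analytic.

**Part (b).** Suppose the error is $O_{\Pr}(n^{-\epsilon})$. Lemma 7, (3) and (15) give $[R_tg]_w\le C\min(1,e^{-ct})$. By (8), $[\psi_k]_w\ge ck^{-1/4}$ for large $k$. Lemma 9 shows that $c_k$ decays exponentially, so $f_\rho$ is again real-analytic.

Finally, suppose that the truncated predictor has a polynomial rate and that $\sup_I|f_\rho|<1$. We have $\|f_{\mathbf z,\lambda_n}\|_{\mathcal H}^2\le1/\lambda_n$. Lemma 7, applied with $P$ as the test distribution, gives $\|f_{\mathbf z,\lambda_n}\|_P\le2$ with probability tending to one. By Lemma 6, the predictor is then $O(\log^{3/4}n)$-Lipschitz on $I$.

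If its modulus reaches $1$ in $I$, the truncated predictor has error at least $c$ on a subinterval of length $c\log^{-3/4}n$. This is incompatible with a polynomial rate. So truncation is inactive on $I$ with probability tending to one, and the previous case applies. ∎

## Appendix D. Proof of Theorem 4

By Lemma 7 and (3), it suffices to study $[R_tg]_w$ along the values $t_n\to\infty$ of the schedule.

### D.1 Lemmas

**Lemma 10.** *If $w\in\mathcal W_q$ with $q>0$, then $w\le C|x|^{2q}+w_1$, where $w_1\in L^r(dx)$ for all $1\le r<\infty$.*

*Proof.* Choose $c$ with $\mathbb E_Pe^{cw^{1/q}}<\infty$. Let $w_1$ be the restriction of $w$ to the set $\{cw^{1/q}>2a|x|^2\}$. On this set, $w^r\le C_re^{cw^{1/q}/2}\le C_re^{cw^{1/q}}e^{-a|x|^2}$, which is integrable. ∎

For a unit vector $e$, let $\mathsf P_e$ be the Fourier multiplier with symbol $\mathbf 1\{e\cdot\xi>0\}$. Equivalently,

$$
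\mathsf P_e\phi(x)=\frac12\phi(x)+\frac i{2\pi}\,\mathrm{p.v.}\!\int\phi(x-se)\frac{ds}s.\tag{16}
$$

The next lemma is a transplantation argument in the spirit of Kenig et al. (1982).

**Lemma 11.** *Let $\omega=\sqrt{2t+d}$. For every $\phi\in L^2$, we have $e^{-i\omega e\cdot x}R_t(e^{i\omega e\cdot x}\phi)\to\mathsf P_e\phi$ in $L^2$ as $t\to\infty$.*

*Proof.* The conjugated operator is $\sigma(\omega M_\omega)$, where

$$
M_\omega=M+\frac{-\Delta+|x|^2}{2\omega},\qquad M=-ie\cdot\nabla .
$$

The Schwartz space is a common core for these self-adjoint operators, and $M_\omega\to M$ on it. Hence $\chi(M_\omega)\to\chi(M)$ strongly for every bounded continuous $\chi$ (Reed and Simon, 1980, Theorems VIII.20 and VIII.25). By (4), for each fixed $\kappa>0$,

$$
\limsup_{t\to\infty}\|\sigma(\omega M_\omega)\phi-\sigma(\kappa M)\phi\|_2\le\|b^{\kappa|M|}\phi\|_2 .
$$

As $\kappa\to\infty$, the right side tends to zero and $\sigma(\kappa M)\phi\to\mathsf P_e\phi$. ∎

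### D.2 Consistency below the Thresholds

If $q=0$, then $[R_tg]_w\le C\|R_tg\|_2\to0$.

Now let $d=1$ and $0<q<s<1/2$. Splitting the integral at $|x|=\sqrt k$ and using (7), we get

$$
\|(1+|x|)^{s-1}\psi_k\|_2\le C(1+k)^{-1/4}.
$$

Since $|c_k|\le C(1+k)^{-1/4}$, formula (6) gives $\|(1+|x|)^{s-1}V_t\|_2\le C$. By (5), $\|(1+|x|)^sR_tg\|_2$ is bounded. As $\|R_tg\|_2\to0$, Hölder's inequality gives $\||x|^qR_tg\|_2\to0$.

It remains to treat the function $w_1$ of Lemma 10. Askey and Wainger (1965) proved that $S_Ng\to g$ in $L^r(\mathbb R)$ for $g\in L^r(\mathbb R)$ and $4/3<r<4$. The operator $R_t$ is the average of $I-S_N$ over $N\in\mathbb Z$, with weights $\sigma(N+1-t)-\sigma(N-t)$. Hence $\|R_tg\|_3\to0$, and

$$
\int|R_tg|^2w_1\le\|R_tg\|_3^2\,\|w_1\|_3\to0 .
$$

### D.3 Counterexamples

Let $\Gamma(t)$ be the supremum of $[R_t\phi]_w$ over complex $\phi$ with $|\phi|\le\mathbf 1_{[0,4]^d}$. We first show that it suffices to find $w$ with $\Gamma(t)\to\infty$.

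For fixed $t$, the inequality $\|f_\lambda\|_\infty\le\lambda^{-1/2}\|f_\rho\|_P$ shows that $R_t$ maps bounded functions on the cube boundedly into $L^2(w\,dx)$. It also shows that this map is continuous under bounded almost everywhere convergence. Its norm on real continuous functions vanishing outside the cube is therefore at least $\Gamma(t)/2$. The uniform boundedness principle yields such a function $g$ with $\limsup_n[R_{t_n}g]_w=\infty$. We then take for $f_\rho$ a small multiple of $g/\sqrt p$.

**The case $d=1$.** Take $w\propto1+|x|$, which belongs to $\mathcal W_q$ for all $q\ge1/2$. By (16), $|\mathsf P_1\mathbf 1_{[0,1]}(x)|\ge1/(2\pi x)$ for $x>1$. Since $\int_1^\infty wx^{-2}dx=\infty$, Lemma 11 gives $\Gamma(t)\to\infty$.

**The case $d\ge2$.** We follow the idea of Fefferman (1971), with the construction of Keich (1999). For $\varepsilon\in\{0,1\}^m$, define the affine function

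$$
l_\varepsilon(s)=\sum_{i=1}^m\varepsilon_i2^{-i}(s-i/m).
$$

Consider the slab of points with $0\le x_2-l_\varepsilon(x_1)<2^{-m}$ and $x_3,\dots,x_d\in[0,1]$. Let $\Theta_\varepsilon$ and $\Theta'_\varepsilon$ be its parts with $x_1\in[0,1]$ and $x_1\in[2,3]$, respectively. Each has measure $2^{-m}$.

The sets $\Theta'_\varepsilon\subset[0,4]^d$ are disjoint. Indeed, if $\varepsilon$ and $\varepsilon'$ first differ at index $k$, then for $s\in[2,3]$,

$$
|l_\varepsilon(s)-l_{\varepsilon'}(s)|\ge(s-k/m)\Big(2^{-k}-\sum_{i=k+1}^m2^{-i}\Big)\ge2^{-m}.
$$

In contrast, $E_m=\bigcup_\varepsilon\Theta_\varepsilon$ has measure at most $3/m$. For $s\in[(k-1)/m,k/m]$, the terms of $l_\varepsilon(s)$ with $i<k$ have at most $2^{k-1}$ possible sums. The remaining terms sum to a number in $[-2^{2-k}/m,0]$. So the section of $E_m$ at $x_1=s$ has measure at most $2/m+2^{k-1-m}$, and we integrate over $s$.

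Let $e_\varepsilon$ be the unit vector along $(1,l'_\varepsilon,0,\dots,0)$. These vectors are distinct. By (16), on $\Theta_\varepsilon$ we have

$$
|\mathsf P_{e_\varepsilon}\mathbf 1_{\Theta'_\varepsilon}(x)|=\frac1{2\pi}\log\frac{3-x_1}{2-x_1}\ge c_*:=\frac{\log(3/2)}{2\pi}.
$$

The function $\phi_t=\sum_\varepsilon e^{i\omega e_\varepsilon\cdot x}\mathbf 1_{\Theta'_\varepsilon}$ has modulus at most $1$. Apply Lemma 11 to each term. The cross terms vanish by the Riemann–Lebesgue lemma, so for every $m$,

$$
\lim_{t\to\infty}\int_{E_m}|R_t\phi_t|^2=\sum_\varepsilon\int_{E_m}|\mathsf P_{e_\varepsilon}\mathbf 1_{\Theta'_\varepsilon}|^2\ge c_*^2.\tag{17}
$$

We may assume $\Phi(s)\ge\exp(e^s)$. Choose $m_j$ with $\sum_j\Phi(j)/m_j<\infty$, and put

$$
w_0=\max\Big(1,\ \sup_j j\,\mathbf 1_{E_{m_j}}\Big),\qquad w=w_0/\mathbb E_Pw_0 .
$$

Then $\mathbb E_P\Phi(w)\le\Phi(1)+C\sum_j\Phi(j)/m_j<\infty$. In particular, $w\in\mathcal W_q$ for all $q>0$. By (17), $\liminf_t\Gamma(t)^2\ge jc_*^2/\mathbb E_Pw_0$ for every $j$. ∎

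## Appendix E. Proof of Theorem 5

### E.1 Proof of Part (a)

The parameter $t$ corresponding to $\lambda=n^{-U}$ is uniform on an interval $[-C,\tau]$, where $\tau\to\infty$. Let $\operatorname{Av}$ denote the average over $t\in[0,\tau]$. By Lemmas 7 and 10 and Markov's inequality, it suffices to prove

$$
\operatorname{Av}\int|x|^2|R_tg|^2\to0,\qquad\operatorname{Av}\int w_1|R_tg|^2\to0.\tag{18}
$$

**The quadratic weight.** In (5), the term $R_{t+1}(x_jg)$ tends to zero in $L^2$. For the other term,

$$
\operatorname{Av}\sum_j\|V_{j,t}\|_2^2=\sum_k\|\Pi_{k+1}g\|_2^2\cdot\frac{k+1}{2\tau}\int_0^\tau\theta(k-t)^2dt .
$$

The second factor is bounded uniformly in $k$ and $\tau\ge1$, and tends to zero for each $k$. Dominated convergence gives the first limit in (18).

**The weight $w_1$.** As in the theory of strong summability (Stein, 1958), we compare $R_t$ with a smoother filter. Let $\delta_0=\min(1,\frac12\log(1/b))$, and take $\tau\ge\max(2,1/\delta_0)$. For $1/\tau\le\delta\le\delta_0$, put $R_t^\delta=\sigma((\mathsf N-t)/(\delta\tau))$. We claim that

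$$
\operatorname{Av}\|(R_t-R_t^\delta)g\|_2^2\le C\delta,\qquad\|R_t^\delta g\|_\infty\le C\delta^{-d-2}\quad(0\le t\le\tau).\tag{19}
$$

The first bound follows by integrating the square of (4) in each eigenspace.

For the second, let $\chi(s)=e^s[1-\sigma((s-t/\tau)/\delta)]$. Since $\delta\le\delta_0$, we have $\|\chi^{(j)}\|_1\le C_j\delta^{-j}$. Thus $\chi(s)=\int\hat\chi(r)e^{irs}dr$ with $|\hat\chi(r)|\le C\delta^{-d-2}(1+|r|)^{-d-2}$, and

$$
I-R_t^\delta=\int\hat\chi(r)\,z_r^{\mathsf N}\,dr,\qquad z_r=e^{-(1-ir)/\tau}.
$$

The two coefficients in the exponent of (1) have real parts $-(1-|z|^2)/(4|1\pm z|^2)$. Keep the one of larger modulus, integrate over $x'$, and use $\max|1\pm z|\ge1$. This gives

$$
\|z_r^{\mathsf N}\|_{L^\infty\to L^\infty}\le\Big(\frac{4|1-z_r|}{1-|z_r|^2}\Big)^{d/2}\le C(1+|r|)^{d/2},
$$

which proves (19). For $0<\delta<1/\tau$, both bounds remain valid if we set $R_t^\delta=R_t$.

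Where $|R_tg|>2C\delta^{-d-2}$, we have $|R_tg|\le2|(R_t-R_t^\delta)g|$. Hence, for all large $s$,

$$
\operatorname{Av}\int|R_tg|^2\,\mathbf 1\{|R_tg|>s\}\le Cs^{-1/(d+2)}.
$$

So $\operatorname{Av}\int|R_tg|^{2+\epsilon}$ is bounded for $\epsilon=1/(2d+4)$. With $1/r=1/2-1/(2+\epsilon)$, Hölder's inequality gives

$$
\operatorname{Av}\int w_1|R_tg|^2\le\|w_1\|_r\big(\operatorname{Av}\|R_tg\|_{2+\epsilon}^{2+\epsilon}\big)^{\frac1{2+\epsilon}}\big(\operatorname{Av}\|R_tg\|_2^2\big)^{\frac12}\to0 .\qquad∎
$$

### E.2 Proof of Part (b)

First let $d=1$. Choose $\alpha>0$ so large that $\epsilon=1/(4+4\alpha)$ satisfies $2\epsilon<q-1$. Note that $\epsilon<1/4$. Let

$$
g(x)=c\cos(x^{-\alpha})\mathbf 1_{(0,1]}(x),
$$

with $c$ small enough that $|f_\rho|=|g|/\sqrt p\le1$.

**The coefficients.** For large $\xi$, put $x_0=(\alpha/\xi)^{1/(1+\alpha)}$ and $\Lambda=x_0^{-\alpha}$. Then

$$
\hat g(\xi):=\int ge^{i\xi x}dx=\frac{cx_0}2\sum_\pm\int_0^{1/x_0}e^{i\Lambda(\alpha s\pm s^{-\alpha})}ds .
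$$

The phase with the plus sign has a nondegenerate stationary point at $s=1$. Its integral over $[1/2,2]$ therefore has modulus $\asymp\Lambda^{-1/2}$. On all remaining pieces, the phase derivative is monotone and bounded away from zero, so van der Corput's lemma gives $O(1/\Lambda)$. Hence $|\hat g(\xi)|\asymp\xi^{-1/2-2\epsilon}$.

By (8), $c_k/\kappa_k$ and $c_{k+1}/\kappa_{k+1}$ are the real and imaginary parts of $\hat g(\sqrt{2k+1})$, up to order, signs and errors $O(k^{-1/2})$. Therefore

$$
|c_k|+|c_{k+1}|\asymp k^{-1/2-\epsilon}\qquad\text{for large }k .
$$

**The error far from the origin.** By (6), $\|V_t\|_2\asymp t^{-\epsilon}$. For $0<\eta\le1/2$, let $J=\{|x|\le\eta\sqrt t\}$. In (6), the terms with $k<t/2$ are exponentially small, and (7) applies on $J$ to the others. Thus

$$
\|V_t\mathbf 1_J\|_2\le(C\sqrt\eta+o(1))\,t^{-\epsilon}.
$$

Fix $\eta$ so small that $\|V_t\mathbf 1_{J^c}\|_2\ge ct^{-\epsilon}$ for large $t$.

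The Hermite coefficients of $xg$ are $O(k^{-1/4})$. Applying (5) and (6) to $xg$ gives $\|xR_{t+1}(xg)\|_2\le Ct^{1/4}$, and so

$$
\|R_{t+1}(xg)\mathbf 1_{J^c}\|_2\le Ct^{-1/4}=o(t^{-\epsilon}).
$$

Now (5) gives $\|xR_tg\,\mathbf 1_{J^c}\|_2\ge ct^{-\epsilon}$. Consequently,

$$
[R_tg]_w^2\ge c\,t^{q-1-2\epsilon}\to\infty .
$$

**Conclusion.** For $d\ge2$, use a multiple of $g(x_1)\psi_0(x_2)\cdots\psi_0(x_d)$. The corresponding $f_\rho$ is bounded because $a<1$, and $[R_tg]_w$ changes only by a constant factor.

Thus $\|f_\lambda-f_\rho\|_Q\ge1$ for all $\lambda$ below some $\lambda_0>0$. For $\lambda\ge\lambda_0$, the functions $f_\lambda$ are uniformly Lipschitz, whereas $f_\rho$ jumps across $x_1=1$. Hence $\inf_{\lambda>0}\|f_\lambda-f_\rho\|_Q>0$, and Lemma 7 completes the proof. ∎

## References

R. Askey and S. Wainger. Mean convergence of expansions in Laguerre and Hermite series. *American Journal of Mathematics*, 87:695–708, 1965.

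P. Dommel and R. Lakshmanan. Uniform convergence for Gaussian kernel ridge regression. arXiv:2508.11274, 2025.

J. Fan, Z.-C. Guo, and L. Shi. Spectral algorithms under covariate shift. arXiv:2504.12625, 2025.

C. Fefferman. The multiplier problem for the ball. *Annals of Mathematics*, 94:330–336, 1971.

D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.

E. Hille. Contributions to the theory of Hermitian series. II. *Transactions of the American Mathematical Society*, 47:80–94, 1940.

U. Keich. On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. *Bulletin of the London Mathematical Society*, 31:213–221, 1999.

C. Kenig, R. Stanton, and P. Tomas. Divergence of eigenfunction expansions. *Journal of Functional Analysis*, 46:28–44, 1982.

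R.-R. Liu and Z.-C. Guo. Spectral algorithms in misspecified regression: Convergence under covariate shift. arXiv:2509.05106, 2025.

C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51:738–761, 2023.

B. Muckenhoupt. Mean convergence of Hermite and Laguerre series. II. *Transactions of the American Mathematical Society*, 147:433–460, 1970.

H. Pollard. The mean convergence of orthogonal series. II. *Transactions of the American Mathematical Society*, 63:355–367, 1948.

M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, revised edition, 1980.

E. B. Saff. A principle of contamination in best polynomial approximation. In *Approximation and Optimization*, Lecture Notes in Mathematics 1354. Springer, 1988.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90:227–244, 2000.

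E. M. Stein. Localization and summability of multiple Fourier series. *Acta Mathematica*, 100:93–147, 1958.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

S. Thangavelu. *Lectures on Hermite and Laguerre Expansions*. Princeton University Press, 1993.
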